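# Unlearning Diffusion Sampling: Simulating Online Reinforcement Learning from Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are used in reinforcement learning (RL) to turn offline data into a substitute for online experience, but their estimation error accumulates with every sample. We show that this error can be made exponentially small. We introduce **U**nlearning **DI**ffusion **S**ampling (UDIS), a sampler that subtracts each of its own denoising steps from its training statistics. Suppose the guidance is linear in its parameters and has leverage at most $L$. From $N$ offline transitions, UDIS plays the environment for $(1-\eta)N/C$ steps against any adaptive algorithm whose policies have concentrability at most $C$ and which does not otherwise see the data. Averaged over the dataset, the law of the entire interaction is within total variation $4\rho\sqrt N+\mathrm{poly}\cdot e^{-\tilde\Omega(\eta^3N/(HL))}$ of the real one, where $\rho$ is the approximation error of the model and $H$ is the horizon. For Hölder transition densities whose smoothness exceeds half the dimension of a transition, the error tends to zero at fixed horizon, provided the transition and data densities are bounded below. In that setting the length $N/C$ is locally optimal for each policy, including its constant.

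## 1 Introduction

Offline-to-online RL uses logged data to reduce the interaction that an agent needs. Liu et al. (2024) asked whether such data can be turned into samples that are free of distribution shift. Their method, EDIS, guides a diffusion model toward the online distribution with learned energies and passes the samples to an existing RL algorithm. Their bound is expressed through the errors of the trained generator.

These errors are the obstacle. For a $d$-parameter model trained on $N$ transitions, the usual analysis gives a KL error of order $Cd/N$ per generated step, where $C$ is the concentrability coefficient. The resulting guarantee for a synthetic run expires after about $N/(Cd)$ steps. Replaying logged transitions avoids model error (Mandel et al., 2016), but requires the queried state to occur in the dataset. In a continuous state space it usually never does. This leads to our question:

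*How many steps of real interaction can an offline dataset replace, if no test on the resulting run may detect the replacement?*

For a broad class of continuous environments, the answer is $(1-o(1))N/C$. Neither the dimension nor the horizon appears in this rate.

The construction has three ingredients. Forward noising turns transitions into a regression problem whose noise is Gaussian, up to approximation error. A sequential training rule then produces a guidance parameter whose error is Gaussian with a known covariance. Finally, the sampler uses this error as part of the noise that a diffusion model has to inject anyway. It unlearns each step, so the same error is never used twice.

We prove the following.

- For linear guidance with bounded leverage, UDIS simulates any covered adaptive learner. The error is an approximation term plus a term exponentially small in $N$ (Thm. 4.2).
- For Hölder transition densities with effective smoothness above $1/2$, and with transition and data densities bounded below, the whole error vanishes (Thm. 4.4). The environment noise may be unknown and non-Gaussian.
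- In that setting, $1/C$ is the exact local exchange rate between offline and online samples (Thm. 4.5).
- In the worst case, the exponent $N/(HL)$, a smoothness condition, and the updating of the generator during sampling are all needed (Prop. 4.6).

All guarantees concern the law of one run, with the randomness of the dataset included. The learner must not reuse the data given to the generator.

## 2 Preliminaries

### 2.1 Markov Decision Process and Simulation

Consider an episodic MDP on standard Borel spaces, with horizon $H$, a known initial distribution and an unknown kernel $P(dy|x)$. Here $x=(s,a)$ and $y=s'$. Rewards are a known function of $(x,y)$; unknown rewards can be made part of the state. Policies may be randomized and may depend on the history within an episode. The occupancy $d^\pi$ is the average of the laws of the $H$ inputs $x$ under $\pi$.

The offline dataset consists of $M=N/H$ independent episodes of an unknown behavior policy with occupancy $\mu$. Our upper bounds also allow $N$ independent pairs with $x\sim\mu$, grouped into "episodes" of size $H$. The *concentrability coefficient* of $\pi$ is $\|d^\pi/\mu\|_\infty$.

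A *learner* plays $T/H$ episodes. It chooses the policy $\pi_e$ of episode $e$ from earlier episodes and a private seed, and executes it with fresh randomness. The *transcript* consists of the seed and all episodes. A *generator* holds the dataset and replaces $P$: it receives the inputs $x$ one at a time and answers each with some $y$. Initial states are always drawn from the known distribution.

**Definition 2.1 (Simulation Error).** $\mathrm{Err}$ is the total variation (TV) distance between the laws of the transcript under the generator and under $P$. The former is averaged over the dataset.

### 2.2 Generative Modeling by Guided Diffusion

Given $x$, a guided diffusion model draws a path $\omega=(z_0,w_1,\dots,w_K)$ and outputs $y=o(x,\omega)$. The map $o$ and the law of $z_0$ are known, and
$$w_k\mid \text{past}\ \sim\ \mathcal N(\Phi_k\theta,\ I_q).$$
Here $\theta\in\mathbb R^d$, and $\Phi_k\in\mathbb R^{q\times d}$ is a known function of $(x,z_0,w_1,\dots,w_{k-1})$. Write $Q_\theta(\cdot|x)$ for the law of the path.

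In the usual example, $z_k=m_k(x,z_{k-1})+\sigma_kw_k$ and $y=z_K$, where $m_k$ is any denoiser pre-trained on separate data. Guidance by an energy $\theta^\top\psi_k(x,z)$ corresponds to $\Phi_k\theta=-\sigma_k\nabla_z(\theta^\top\psi_k)$.

The model comes with a known *noising kernel*. It maps $(x,y)$ to a random path satisfying $o(x,\omega)=y$. In the example, one noises $z_K=y$ and solves for the $w_k$. Let $\bar P(\cdot|x)$ be the law of this path when $y\sim P(\cdot|x)$. Define
$$G=\sum_k\Phi_k^\top\Phi_k,\qquad g=\sum_k\Phi_k^\top w_k,\qquad \Gamma(x)=\mathbb E_{\bar P(\cdot|x)}[G],\qquad \Sigma=\int\Gamma\,d\mu .$$

**Assumption 2.2.** We have $\Sigma\succ0$, and $G\preceq L\Sigma$ for all $(x,\omega)$. For some $\theta^*$ with $\theta^{*\top}\Sigma\theta^*\le B^2$,
$$\int\Delta\,d\mu\le\rho^2,\qquad\text{where }\Delta(x)=D_{\rm KL}\big(\bar P(\cdot|x)\,\|\,Q_{\theta^*}(\cdot|x)\big).$$

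We call $L\ge1$ the *leverage*. The number $\rho^2$ bounds the population excess variational loss of $\theta^*$, including discretization error. It contains no estimation error. For dynamics $y=F(x)+\Phi(x)\theta^*+\mathcal N(0,I)$ with known $F$ and $\Phi$, one can take $K=1$, and then $\Delta\equiv0$.

## 3 UDIS: Unlearning Diffusion Sampling

UDIS keeps a matrix $\Lambda$, which is its information budget, and a vector $b$. Its current guidance parameter is $\Lambda^{-1}b$. It uses $L$ and a slack $\eta\in(0,1/2]$, and it does not need to know $\mu$, $\Sigma$, $C$ or the learner.

### 3.1 Sampling by Unlearning

At a denoising step with feature matrix $\Phi$, UDIS aborts unless $\Lambda\succ\Phi^\top\Phi$. Otherwise it draws $w$ and updates its state:
$$w\sim\mathcal N\big(\Phi\Lambda^{-1}b,\ I-\Phi\Lambda^{-1}\Phi^\top\big),\qquad b\leftarrow b-\Phi^\top w,\qquad \Lambda\leftarrow\Lambda-\Phi^\top\Phi. \tag{1}$$
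The update is recursive least squares with the sign reversed. It removes the generated observation $(\Phi,w)$ from the normal equations, although that observation was never in the training set.

**Theorem 3.1.** *Fix $\Lambda\succeq0$, and let $b\sim\mathcal N(\Lambda\theta,\Lambda)$ be independent of the learner. Run the learner once against rule (1) and once against $Q_\theta$. Stop each run just before the first step at which the running sum of the matrices $\Phi^\top\Phi$ fails to be $\prec\Lambda$. The two stopped runs, including their paths, have the same law.*

### 3.2 Learning Guidance with Gaussian Error

Least squares does not supply the Gaussian vector that Thm. 3.1 needs. The features depend on earlier noise, both within a path and within an episode. We therefore fix the weight of each episode before looking at it.

Noise every offline transition once. Let $G_i$ and $g_i$ be the sums of $G$ and $g$ over episode $i$. Set
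$$n_0=\lfloor\eta M/16\rfloor,\quad n_1=M-2n_0,\quad \ell=2+\log d,\quad \alpha=\frac{\eta}{100\sqrt\ell},\quad a_0=\frac{8\ell}{n_0},\quad \lambda=\Big(1-\frac\eta2\Big)M,$$
and define a step size by
$$\frac1{a(r)}=2L+\frac{\min\{1,\sqrt r/\alpha\}}{a_0}.$$

Let $S$ be the average of $G_i$ over the first $n_0$ episodes, and abort if $n_0=0$ or $S$ is singular. In the remaining episodes, replace every $\Phi$ by $\Phi S^{-1/2}$. Starting from $(\hat\theta,R,V)=(0,I,0)$, process these episodes in order:
$$\hat\theta\leftarrow\hat\theta+A_ig_i,\qquad R\leftarrow R-A_iG_i,\qquad V\leftarrow V+A_iG_iA_i^\top. \tag{2}$$
The *main stage* consists of $n_1$ episodes and uses $A_i=I/n_1$. The *correction stage* consists of the last $n_0$ episodes and uses $A_i=a(\|R\|_F^2)\,R$, with $R$ taken before the update.

The matrix $R$ tracks the bias, and $V$ tracks the variance spent so far. The correction stage makes $R$ exponentially small while adding little to $V$. Finally, abort unless $V\prec I/\lambda$, and return
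$$\Lambda=\lambda S,\qquad b=\lambda S^{1/2}(\hat\theta+\zeta),\qquad \zeta\sim\mathcal N(0,\ I/\lambda-V). \tag{3}$$
Sampling uses the original features.

**Theorem 3.2.** *Let Assumption 2.2 hold and let $\eta M\ge16$. Put*
$$\epsilon_0=d\exp\Big(-\frac{10^{-7}\eta^3M}{L\ell}\Big),\qquad \epsilon_1=\rho\sqrt{N/2}.$$
*The output $(\Lambda,b)$ is within TV distance $(5+B\sqrt N)\epsilon_0+2\epsilon_1$ of a pair $(\Lambda^\circ,b^\circ)$ satisfying*
$$b^\circ\mid\Lambda^\circ\sim\mathcal N(\Lambda^\circ\theta^*,\Lambda^\circ),\qquad \Pr\big[\Lambda^\circ\succeq(1-2\eta/3)N\Sigma\big]\ge1-2\epsilon_0-\epsilon_1 .$$

Proofs are in Appx. A, and pseudo-code is in Appx. B.

## 4 Theoretical Analysis

We first describe the runs that a dataset can pay for. Let $\nu=H\sum_e d^{\pi_e}$, a random measure of mass $T$.

**Definition 4.1 (Coverage).** A learner is *covered* if, almost surely in the real environment,
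$$\int\Gamma\,d\nu\preceq(1-\eta)N\Sigma\qquad\text{and}\qquad\int\Delta\,d\nu\le N\rho^2 .$$

Both conditions follow from $\nu\le(1-\eta)N\mu$. In particular, they hold if every $\pi_e$ has concentrability at most $C$ and $T\le(1-\eta)N/C$. If $\Delta\equiv0$, every learner with $T\le(1-\eta)N/L$ is covered, even one that leaves the support of the data.

**Theorem 4.2.** *Under Assumption 2.2, for every covered learner, UDIS satisfies*
$$\mathrm{Err}\ \le\ 4\rho\sqrt N+d\,(8+B\sqrt N)\exp\Big(-\frac{c\,\eta^3N}{HL(2+\log d)}\Big),$$
*where $c>0$ is an absolute constant.*

When $\rho=0$, error $\epsilon$ requires only $N=\tilde O(HL\eta^{-3}\log(1/\epsilon))$. The horizon and the leverage determine this burn-in, but not the number of steps that can be simulated. Apart from its effect on $L$ and $B$, the parameter count enters the burn-in only logarithmically. Each denoising step can therefore have its own parameters.

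**Corollary 4.3.** *Under Assumption 2.2, suppose a learner uses policies of concentrability at most $C$ during its first $T\le(1-\eta)N/C$ steps, and arbitrary policies afterwards. Serve the first $T/H$ episodes by UDIS and the next $n$ steps by the real environment. The transcript differs from that of a fully online run of $T+n$ steps by at most the bound of Thm. 4.2.*

This holds because the continuation applies the same Markov kernel to both transcripts. Every high-probability guarantee for the online run therefore transfers, with $\mathrm{Err}$ added to its failure probability. As $\eta\to0$, the effective sample size approaches $n+N/C$.

We next remove the linearity assumption on the environment. Let states and actions lie on tori, with $x\in\mathbb T^p$ and $y\in\mathbb T^q$, and fix positive exponents $\beta=(\beta_1,\dots,\beta_{p+q})$. For a function of one variable, the $C^{\beta_i}$ norm is the maximum of the sup norms of its derivatives of order at most $k=\lceil\beta_i\rceil-1$ and the $(\beta_i-k)$-Hölder constant of its $k$-th derivative. Let $\|f\|_\beta$ be the supremum of these norms over all $i$ and all lines in coordinate direction $i$.

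For $\kappa>1$, let $\mathcal P(\beta,\kappa)$ be the class of transition densities $f(y|x)$ with $f\ge1/\kappa$ and $\|f\|_\beta\le\kappa$. Its *effective smoothness* is $\bar\beta=(\sum_i1/\beta_i)^{-1}$. For equal exponents, $\bar\beta>1/2$ means $\beta_1>(p+q)/2$.

**Theorem 4.4.** *Fix $H,\eta,\kappa,p,q$, and $\beta$ with $\bar\beta>1/2$. For each $N$ there is a diffusion model, with $K$ and $d$ polynomial in $N$, such that UDIS satisfies*
$$\mathrm{Err}=O\big(N^{1/2-\bar\beta}(\log N)^{2\bar\beta+1/2}\big).$$
*The bound is uniform over $f\in\mathcal P(\beta,\kappa)$, over $\mu$ with density at least $1/\kappa$, and over learners with $\nu\le(1-\eta)N\mu$ almost surely.*

For $\bar\beta>1$, the error of the whole run is thus $o(N^{-1/2})$. This is smaller than the error with which the data can estimate a single mean. The length of the run cannot be improved.

**Theorem 4.5.** *Fix $H$, $\bar\beta>1/2$, and a transition density $f$ with $\|f\|_\beta<\kappa$ and $\inf f>1/\kappa$. Fix a behavior policy whose occupancy density has essential infimum above $1/\kappa$, and a policy $\pi$ with $C=\|d^\pi/\mu\|_\infty<\infty$. Let the learner play $\pi$ for $\lfloor\tau N/H\rfloor$ episodes, and put*
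$$\mathcal U_N=\{f'\in\mathcal P(\beta,\kappa):\|f'-f\|_\infty\le N^{-1/2}\}.$$

1. *If $\tau<1/C$, then UDIS with a small enough fixed $\eta$ has $\sup_{\mathcal U_N}\mathrm{Err}\to0$.*
2. *If $\tau>1/C$, then every sequence of generators has $\liminf_N\sup_{\mathcal U_N}\mathrm{Err}>0$, even if it knows $f$ and both policies.*

Concentrability usually appears in worst-case bounds, up to constants. Here it is the exact price of an online sample, for each environment and policy. Generation can remove the distribution shift, but it cannot remove this price.

Our last result gives three further limits. Call a generator *frozen* if it uses the data to choose a kernel and then answers all queries by independent draws from that kernel. Learned simulators, and tuple generators such as EDIS, sample independently in this way between training rounds.

**Proposition 4.6.**

1. *For every $L\ge2$, $H$ and $N$, there are two environments with a common diffusion model, leverage $L$, $d=C=1$, $\rho=0$ and $B\le2\sqrt N$, such that every generator given $N/H$ offline episodes has $\mathrm{Err}\ge e^{-2N/(HL)}/(4L)$ in one of them. One online episode suffices for this bound.*
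2. *Let $H=1$, let there be a single input, and let $y\sim\mathcal N(\theta,1)$ with $|\theta|\le1$. For $T=\lfloor N/2\rfloor$ and large $N$, every frozen generator has worst-case error at least an absolute positive constant.*
3. *Let $H=1$, let offline and online inputs be uniform, and suppose $\bar\beta_x:=(\sum_{i\le p}1/\beta_i)^{-1}<1/2$. For $T=\lfloor\tau N\rfloor$ with fixed $\tau>0$, the worst-case error of every generator over $\mathcal P(\beta,\kappa)$ tends to $1$.*

By part 1, the exponent in Thm. 4.2 is optimal up to a factor of order $\eta^3/(2+\log d)$. In the setting of part 2, UDIS has error $e^{-\Omega(N)}$. By part 3, the threshold in Thm. 4.4 is sharp in the limit of high smoothness in $y$, where $\bar\beta\to\bar\beta_x$.

## 5 Related Work

**Offline-to-online Reinforcement Learning.** Hybrid RL theory bounds the cost of finding a good policy (Xie et al., 2021; Song et al., 2023). Simulating the learner is a different goal, and the closest work to ours is on replay. Li et al. (2011) treat contextual bandits, and Mandel et al. (2016) treat tabular MDPs. Tang et al. (2022) extend replay to finitely many latent states and leave the removal of discrete latent structure to future work. Thms. 4.2 and 4.4 give simulators that need no repeated states, observed or latent. Fonteneau et al. (2013) stitch together nearby transitions in continuous spaces and bound the error of the resulting value estimates.

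**Diffusion Model in Reinforcement Learning.** Synthetic experience replay (Lu, Ball et al., 2023) and EDIS draw training data from a learned diffusion model. EDIS builds on the intermediate energy guidance of Lu, Chen et al. (2023). Standard diffusion theory bounds the sampling error by the error of the estimated score (Chen et al., 2023; Oko et al., 2023). We use the same comparison of path laws, but only for approximation error.

**Comparison of Experiments.** Definition 2.1 is an interactive form of Le Cam's deficiency, which also underlies sample amplification (Axelrod et al., 2022). The threshold $1/2$ is familiar from asymptotic equivalence (Brown and Low, 1996; Nussbaum, 1996), and Grama and Neumann (2006) compare scalar autoregression with regression. These works do not involve an adaptive controller.

The Gaussian identity behind (1) is the one used in data thinning (Neufeld et al., 2024). Smith and Thakurta (2022) prove the scalar case of Thm. 3.1 in order to compose privacy guarantees. The predictable weights in (2) follow the decorrelation idea of Deshpande et al. (2018). Diffusion embeddings were used for Gaussian approximation by Eldan et al. (2020). What we add is a training rule that has exponentially small error and keeps almost all the information, together with the resulting simulation theorems for controlled dynamics.

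## 6 Conclusion

Under coverage and bounded leverage, a diffusion sampler with linear guidance can convert offline data into online experience with exponentially small estimation error. For sufficiently smooth environments with densities bounded below, the conversion rate is exactly $1/C$.

The results have limits. A dataset pays for one run, and repeated runs on the same data are dependent. The approximation error must be $o(N^{-1/2})$ for the bound to vanish. The range $\bar\beta\le1/2\le\bar\beta_x$ is not settled here. The constants are not optimized, and we report no experiments.

## A Proofs

We use two known inequalities.

**Lemma A.1 (Tropp, 2011; 2012).** *Let $0\preceq X_i\preceq rI_d$ be finitely many random matrices, and let $\delta\in(0,1]$.*

1. *If they are independent and $\sum_i\mathbb EX_i=uI$, then $\Pr[\|\sum_iX_i-uI\|\ge\delta u]\le2de^{-\delta^2u/(3r)}$.*
2. *If they are adapted and $\sum_i\mathbb E[X_i|\text{past}]\preceq uI$ almost surely, then $\Pr[\|\sum_iX_i\|\ge(1+\delta)u]\le de^{-\delta^2u/(3r)}$.*

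**Lemma A.2 (Gross, 1975).** *If $Q$ has a smooth positive density $\phi$ with respect to $\mathcal N(v,I)$, then $D_{\rm KL}(Q\|\mathcal N(v,I))\le\frac12\mathbb E_Q|\nabla\log\phi|^2$.*

### A.1 Proof of Thm. 3.1

We prove by induction that, given the whole history, the current $b$ has law $\mathcal N(\Lambda\theta,\Lambda)$ for the current $\Lambda$. Initial states, actions and the variables $z_0$ are drawn from the history and fresh randomness, so drawing them preserves this property.

Consider a denoising step and condition on the history, which determines $\Phi$ and $\Lambda$. Suppose $\Lambda'=\Lambda-\Phi^\top\Phi\succ0$. Taking Schur complements gives $I-\Phi\Lambda^{-1}\Phi^\top\succ0$, so (1) is well defined. The pair $(b,w)$ is jointly Gaussian, with
$$\mathbb Ew=\Phi\theta,\qquad \mathrm{Cov}(w)=\Phi\Lambda^{-1}\Phi^\top+(I-\Phi\Lambda^{-1}\Phi^\top)=I,\qquad\mathrm{Cov}(b,w)=\Phi^\top .$$
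For $b'=b-\Phi^\top w$, it follows that
$$\mathbb Eb'=\Lambda'\theta,\qquad\mathrm{Cov}(b')=\Lambda',\qquad\mathrm{Cov}(b',w)=0 .$$
Thus $w$ has the law prescribed by $Q_\theta$, and $b'\sim\mathcal N(\Lambda'\theta,\Lambda')$ is independent of $w$. This completes the induction. The stopping rule is the same function of the history in both runs. ∎

### A.2 Proof of Thm. 3.2

In the original coordinates, the $G_i$ are i.i.d. with mean $H\Sigma$, and $G_i\preceq L\cdot H\Sigma$. For an episode of the correction stage, define in the whitened coordinates
$$u_i=\mathrm{tr}(RG_iR^\top)/\|R\|_F^2,$$
with $R$ taken before the update, and put $u_i=1$ if $R=0$. Let $E$ be the intersection of three events:

- $E_0$: $S$ lies between $(1\pm\alpha/3)H\Sigma$.
- $E_1$: the average of the original $G_i$ over the main stage lies between the same bounds.
- $E_2$: $\sum_iu_i\ge n_0/4$.

**Lemma A.3.** *We have $\Pr[E_0^c]\le2\epsilon_0$ and $\Pr[E^c]\le5\epsilon_0$. On $E$, the final values of $V$ and $R$ satisfy*
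$$V\preceq\frac{1+\eta/4}{M}I,\qquad\|R\|_F^2\le d\alpha^2e^{-n_0/(16L)} .$$

*Proof.* We have $n_1\ge n_0\ge\eta M/32$. By Lem. A.1, each of $E_0$ and $E_1$ fails with probability at most $2de^{-\alpha^2n_0/(27L)}\le2\epsilon_0$.

Condition on a first block in $E_0$, and work in the whitened coordinates. Then $G_i\preceq2LI$ and $\mathbb EG_i\succeq I/2$. So $u_i\in[0,2L]$ has conditional mean at least $1/2$, and convexity gives
$$\mathbb E[e^{-u_i/(2L)}\mid\text{past}]\le e^{-(1-1/e)/(4L)}.$$
By Markov's inequality, $E_2$ fails with conditional probability at most $e^{-n_0/(32L)}\le\epsilon_0$.

Now assume $E$. The whitened average over the main stage is within $(2\alpha/3)/(1-\alpha/3)\le\alpha$ of $I$. At the end of that stage, therefore,
$$\|R\|\le\alpha,\qquad\|R\|_F^2\le d\alpha^2,\qquad V\preceq\frac{1+\alpha}{n_1}I\preceq\frac{1+0.15\eta}{M}I .$$

A correction step maps $R$ to $R'=R(I-aG_i)$, where $a=a(r)$ and $r=\|R\|_F^2$. Write $r'=\|R'\|_F^2$. Since $0\preceq aG_i\preceq I$, we have $(I-aG_i)^2\preceq I-aG_i$, and hence
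$$0\preceq aRG_iR^\top\preceq RR^\top-R'R'^\top. \tag{4}$$

*Variance.* The right side of (4) has trace $r-r'$. So the increment of $V$ satisfies
$$a^2RG_iR^\top\preceq a_0(RR^\top-R'R'^\top)+(a-a_0)_+(r-r')I .$$
The first terms telescope to at most $a_0\alpha^2I$. For the second terms, $(a(r)-a_0)_+\le a_0\alpha r^{-1/2}\mathbf 1\{r\le\alpha^2\}$. This bound is nonincreasing in $r$, so their sum is at most $\int_0^{\alpha^2}a_0\alpha t^{-1/2}dt=2a_0\alpha^2$. The correction stage thus adds at most
$$3a_0\alpha^2\le\frac{768\,\ell\alpha^2}{\eta M}\le\frac{0.08\eta}{M}$$
to $\|V\|$, which proves the bound on $V$.

*Bias.* If $R$ reaches $0$, it stays there, so assume that it does not. The function $1/(t\,a(t))$ is decreasing. Taking traces in (4) gives
$$u_i\le\frac{r-r'}{r\,a(r)}\le\int_{r'}^{r}\frac{dt}{t\,a(t)} .$$
Summing over the stage, with $r_{\rm end}$ the final value of $r$,
$$\frac{n_0}4\le\int_{r_{\rm end}}^{d\alpha^2}\frac{dt}{t\,a(t)}\le2L\log\frac{d\alpha^2}{r_{\rm end}}+\frac{2+\log d}{a_0}.$$
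The last term equals $n_0/8$, and the bound on $R$ follows. ∎

Define the *model dataset* by running the same behavior rule with paths drawn from $Q_{\theta^*}$. By the chain rule, the KL divergence of the real noised dataset from the model dataset is $N\int\Delta\,d\mu\le N\rho^2$. By Pinsker's inequality, replacing one by the other costs at most $\epsilon_1$ in TV. From now on we use the model dataset. Under it,
$$\Pr[E^c]\le5\epsilon_0+\epsilon_1,\qquad\Pr[E_0^c]\le2\epsilon_0+\epsilon_1.$$

Set $\Lambda^\circ=\lambda S$. On $E_0$,
$$\Lambda^\circ\succeq(1-\eta/2)(1-\alpha/3)N\Sigma\succeq(1-2\eta/3)N\Sigma .$$
If $S$ is singular, draw $b^\circ$ directly from the required law. Otherwise, condition on the first block and put $\vartheta=S^{1/2}\theta^*$.

List the remaining denoising steps in time order, with index $t$. In the whitened coordinates, $w_t=\Phi_t\vartheta+\xi_t$, where $\xi_t$ is standard Gaussian given the past. For a step in episode $i$, the matrix $W_t=A_i\Phi_t^\top$ is predictable. By (2),
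$$\hat\theta=\vartheta-R\vartheta+\sum_tW_t\xi_t,\qquad V=\sum_tW_tW_t^\top .$$

Let $W_t^\circ=W_t\mathbf 1\{\sum_{t'\le t}W_{t'}W_{t'}^\top\preceq I/\lambda\}$, which is also predictable. Let $X_t$ and $V_t^\circ$ be the partial sums of $W_t^\circ\xi_t$ and $W_t^\circ W_t^{\circ\top}$, with final values $X$ and $V^\circ\preceq I/\lambda$. For each vector $v$, the process $\exp(\mathrm iv^\top X_t+\frac12v^\top V_t^\circ v)$ is a bounded martingale with mean $1$. Given the data, draw $\zeta^\circ\sim\mathcal N(0,I/\lambda-V^\circ)$. Then
$$\mathbb E\,e^{\mathrm iv^\top(X+\zeta^\circ)}=e^{-|v|^2/(2\lambda)}\,\mathbb E\,e^{\mathrm iv^\top X+\frac12v^\top V^\circ v}=e^{-|v|^2/(2\lambda)} .$$
Hence $b^\circ=\lambda S^{1/2}(\vartheta+X+\zeta^\circ)$ has conditional law exactly $\mathcal N(\Lambda^\circ\theta^*,\Lambda^\circ)$.

On $E$, Lem. A.3 gives $I/\lambda-V\succeq\frac{\eta}{4M}I$. So training does not abort, and $W_t^\circ=W_t$ for all $t$. Given such a dataset, $\hat\theta+\zeta$ and $\vartheta+X+\zeta^\circ$ are Gaussian with the same covariance, and their means differ by $R\vartheta$. Since $|\vartheta|^2\le2HB^2$, Pinsker's inequality bounds their TV distance by
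$$\sqrt{M/\eta}\;|R\vartheta|\le B\sqrt{dN}\,e^{-n_0/(32L)}\le B\sqrt N\epsilon_0 .$$
Adding $\Pr[E^c]$ and the cost of changing the dataset proves the theorem. ∎

### A.3 Proof of Thm. 4.2

Take $c=10^{-7}$. If $\eta M<16$, the bound exceeds $1$, so assume $\eta M\ge16$.

Attach a noised path to each transition of the real online run. Compare this run with the *model run*, in which the learner interacts with $Q_{\theta^*}$. By the chain rule and coverage, their KL divergence is $\mathbb E\int\Delta\,d\nu\le N\rho^2$. Their TV distance is therefore at most $\epsilon_1$.

Let $G_e$ be the sum of $G$ over online episode $e$. In the real run, the matrices $\Sigma^{-1/2}G_e\Sigma^{-1/2}$ are bounded by $HL\cdot I$, and their conditional means sum to at most $(1-\eta)N\cdot I$. Since $(1+\eta/3)(1-\eta)\le1-2\eta/3$, Lem. A.1 with $\delta=\eta/3$ gives
$$\Pr\Big[\sum_eG_e\not\prec(1-2\eta/3)N\Sigma\Big]\le de^{-\eta^2M/(54L)}\le\epsilon_0 .$$
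In the model run, this probability is at most $\epsilon_0+\epsilon_1$.

Start rule (1) from the pair $(\Lambda^\circ,b^\circ)$ of Thm. 3.2, and apply Thm. 3.1 conditionally on $\Lambda^\circ$. The TV distance between this run and the model run is at most the probability that an independent model run has $\sum_eG_e\not\prec\Lambda^\circ$. That probability is at most $3\epsilon_0+2\epsilon_1$.

Adding the error in Thm. 3.2 and the distance between the model run and the real run,
$$\mathrm{Err}\le(8+B\sqrt N)\epsilon_0+5\epsilon_1 .$$
Finally, $5\epsilon_1\le4\rho\sqrt N$. ∎

### A.4 Proof of Thm. 4.4

In the next lemma, constants $c$ depend only on $\beta,\kappa,p,q$.

**Lemma A.4.** *For every integer $m\ge2$ there is a diffusion model with $K,d\le m^c$ that satisfies Assumption 2.2, for all $f\in\mathcal P(\beta,\kappa)$ and $\mu\ge1/\kappa$, with*
$$L=cm,\qquad B^2=c\log m,\qquad\rho^2=cm^{-2\bar\beta}\log m .$$

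*Proof.* Put $\gamma=\min\{1,\beta_1,\dots,\beta_{p+q}\}$, $h=m^{-2\bar\beta/\gamma}$ and $K=\lceil\bar\beta\log m/h\rceil$. Let $z_0$ be uniform on $\mathbb T^q$, let $z_k=z_{k-1}+\sqrt h\,w_k$ modulo $1$, and output $z_K$. The noising kernel draws independent standard Gaussian $w_k$ and sets $z_0=y-\sqrt h\sum_kw_k$.

*The true path law.* Under $Q_0$, the point $z_K$ is uniform and independent of the $w_k$. Hence $\bar P(\cdot|x)$ has density $f(z_K|x)$ with respect to $Q_0$. Let $f_t$ be the convolution of $f$ in $y$ with $\mathcal N(0,tI)$, so that $1/\kappa\le f_t\le\kappa$. Under $\bar P$, the point $z_k$ has density $f_{t_k}$, where $t_k=(K-k)h$. Given the past, the density of $w_k$ with respect to $\mathcal N(0,I)$ is
$$w\mapsto\frac{f_{t_k}(z_{k-1}+\sqrt h\,w\mid x)}{f_{t_k+h}(z_{k-1}\mid x)}\le\kappa^2. \tag{5}$$

*Features and leverage.* Divide coordinate $i$ into $\lceil m^{\bar\beta/\beta_i}\rceil$ equal intervals. This gives at most $2^{p+q}m$ boxes. Let $\mathcal V$ be the space of $\mathbb R^q$-valued functions that, on each box, are polynomials of degree at most $\lceil\max_i\beta_i\rceil$ in each variable. Take $\theta=(v_1,\dots,v_K)\in\mathcal V^K$ and $\Phi_k\theta=v_k(x,z_{k-1})$.

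Equivalence of norms on polynomials gives $\|v\|_\infty^2\le cm\int|v|^2$ for $v\in\mathcal V$. The density of $(x,z_{k-1})$ is at least $\kappa^{-2}$. Therefore $\Sigma\succ0$ and
$$\theta^\top G\theta\le cm\sum_k\int|v_k|^2\le cm\kappa^2\,\theta^\top\Sigma\theta .$$

*Approximation.* Every vector field $u$ is within sup distance $c\|u\|_\beta m^{-\bar\beta}$ of $\mathcal V$. To see this, let $\Pi_i$ be piecewise Lagrange interpolation in coordinate $i$. It is bounded in the sup norm, and Taylor's theorem gives $\|u-\Pi_iu\|_\infty\le c\|u\|_\beta m^{-\bar\beta}$. Now use
$$I-\Pi_1\cdots\Pi_{p+q}=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i).$$

All gradients below are in $y$. The gradient of the Gaussian kernel has $L^1$ norm at most $ct^{-1/2}$, so $\|\nabla f_t\|_\beta\le ct^{-1/2}$. Also $\|f_t\|_\beta\le\kappa$ and $f_t\ge1/\kappa$. The product and chain rules give $\|\nabla\log f_t\|_\beta\le ct^{-1/2}$. For $j=K-k\ge1$, we can thus choose $v_k^*\in\mathcal V$ with
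$$\|v_k^*-\sqrt h\,\nabla\log f_{jh}\|_\infty\le cm^{-\bar\beta}j^{-1/2},\qquad\|v_k^*\|_\infty\le cj^{-1/2}.$$
Set $v_K^*=0$ and $\theta^*=(v_1^*,\dots,v_K^*)$. Then $\theta^{*\top}\Sigma\theta^*\le c\sum_{j<K}1/j\le c\log m$.

*KL divergence.* The function $f$ is $\gamma$-Hölder in $y$, and derivatives of the Gaussian kernel integrate to zero. Hence $|\nabla f_t|\le ct^{(\gamma-1)/2}$ and $\|\nabla^2f_t\|\le ct^{\gamma/2-1}$. Together with $|\nabla f_t|\le ct^{-1/2}$, this gives $\|\nabla^2\log f_t\|\le ct^{\gamma/2-1}$.

By (5), $\mathbb E[|w_k|^2\mid\text{past}]\le\kappa^2q$. For $j\ge1$, Lem. A.2 bounds the conditional KL divergence of step $k$ by
$$\tfrac12\mathbb E\big|\sqrt h\,\nabla\log f_{jh}(z_{k-1}+\sqrt h\,w_k\mid x)-v_k^*(x,z_{k-1})\big|^2\le c\Big(h^2(jh)^{\gamma-2}+\frac{m^{-2\bar\beta}}j\Big)\le\frac{cm^{-2\bar\beta}}j .$$

For $j=0$, the density (5) is within $ch^{\gamma/2}(1+|w|)$ of $1$. Since KL is at most $\chi^2$, this step contributes at most $ch^\gamma=cm^{-2\bar\beta}$. By Fourier expansion, the initial point contributes at most
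$$\|f_{Kh}(\cdot|x)-1\|_2^2\le\kappa^2e^{-4\pi^2Kh}\le\kappa^2m^{-2\bar\beta}.$$
The chain rule now gives $\Delta(x)\le cm^{-2\bar\beta}\log m$ for every $x$. ∎

Apply Thm. 4.2 with $m=\lfloor c'N/\log^2N\rfloor$, where $c'\le1$ is a constant. The factor $d(8+B\sqrt N)$ is at most a fixed power of $N$ that does not depend on $c'$. The exponent has magnitude at least $c''(\log N)/c'$, where $c''>0$ does not depend on $c'$. For small enough $c'$, the second term of the bound is therefore $O(N^{-\bar\beta})$. The first term is $O(\sqrt{N\log m}\;m^{-\bar\beta})$, which is the stated rate. ∎

### A.5 Proof of Thm. 4.5

**Part 1.** For $f'\in\mathcal U_N$, the ratio $f'/f$ lies between $1\pm\kappa N^{-1/2}$. Both occupancies therefore change by a uniform factor $1+o(1)$. Fix $\eta<\min\{1/2,1-\tau C\}$. For large $N$, the hypotheses of Thm. 4.4 hold throughout $\mathcal U_N$.

**Part 2.** Let $\iota(x)=\int\cos^2(2\pi y_1)/f(y|x)\,dy$, which lies in $[1/(2\kappa),\kappa/2]$. For a function $\phi$ of $x$, put
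$$I_{\rm off}=\int\phi^2\iota\,d\mu,\qquad I_{\rm on}=\tau\,\mathbb E_{x\sim d^\pi}[\phi^2\iota] .$$
Choose $C'$ with $1/\tau<C'<C$. The indicator of $\{d^\pi/\mu>C'\}$ gives $I_{\rm on}>I_{\rm off}$. Both quantities are continuous in $\phi\in L^2(\mu)$, and smooth functions are dense in that space. After rescaling, some smooth $\phi$ with $|\phi|\le1$ also gives $I_{\rm on}>I_{\rm off}$.

Let $f'=f+N^{-1/2}\phi(x)\cos(2\pi y_1)$, which belongs to $\mathcal U_N$ for large $N$. The likelihood ratio of an episode is $\prod_{t\le H}(1+N^{-1/2}U_t)$, where $U_t$ is $\phi(x)\cos(2\pi y_1)/f(y|x)$ evaluated at transition $t$. Under $f$, the $U_t$ are bounded martingale differences with conditional variance $\phi^2\iota$.

Expand the logarithm, and apply the central limit theorem and the law of large numbers across episodes. Under $f$, the log-likelihood ratio converges in law to $Y\sim\mathcal N(-I/2,I)$, with $I=I_{\rm off}$ for the dataset and $I=I_{\rm on}$ for the online run. The corresponding TV distances converge to
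$$\mathbb E(1-e^Y)_+=\Pr\big[|\mathcal N(0,1)|\le\sqrt I/2\big],$$
which is strictly increasing in $I$.

A generator and the learner together form a Markov kernel from datasets to transcripts. By data processing,
$$\mathrm{TV}_{\rm on}(f,f')\le\mathrm{TV}_{\rm off}(f,f')+2\sup_{\mathcal U_N}\mathrm{Err}.$$
The claim follows because $I_{\rm on}>I_{\rm off}$. ∎

### A.6 Proof of Prop. 4.6

**Part 1.** There is one action. A state consists of a bit $\chi$ and a real coordinate. The bit equals $1$ with probability $1/L$ at the start of an episode and never changes. The real coordinate starts at $0$ and is redrawn from $\mathcal N(\chi\theta,1)$ at each step, where $\theta=\pm2\sqrt N$. With $K=1$ and $\Phi=\chi$, we have $\Sigma=1/L$, and the stated parameters hold.

With probability $\delta=(1-1/L)^M\ge e^{-2M/L}\ge e^{-N}$, every offline episode has $\chi=0$. So the two laws of the dataset are within TV distance $1-\delta$.

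Consider the event that the first online episode has $\chi=1$ and its first answer has a positive real coordinate. Under any generator, the probabilities of this event for the two values of $\theta$ differ by at most $(1-\delta)/L$. In the real environments they differ by at least $(1-e^{-2N})/L$. One of the two errors is therefore at least $(\delta-e^{-2N})/(2L)\ge\delta/(4L)$.

**Part 2.** Let $u$ be the true probability that $y>0$, and let $\hat u$ be this probability under the chosen kernel. For $\theta\in\{0,N^{-1/2}\}$, the datasets are within TV distance $1/2$, while the values of $u$ differ by more than $1/(5\sqrt N)$. For one of these two parameters, it follows that
$$\Pr\big[|\hat u-u|\ge1/(10\sqrt N)\big]\ge1/4. \tag{6}$$

Let $\bar u$ be the fraction of positive answers, and put $F=\exp(-T(\bar u-u)^2/2)\in[0,1]$. Write $v=u(1-u)$ and $\hat v=\hat u(1-\hat u)$. Given $\hat u$, replace the Bernoulli variables one at a time by Gaussians with the same mean and variance. Each replacement changes the mean of $F$ by $O(T^{-3/2})$, so
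$$\mathbb E[F\mid\hat u]=\frac{e^{-T(\hat u-u)^2/(2+2\hat v)}}{\sqrt{1+\hat v}}+O(T^{-1/2})\le\frac{e^{-T(\hat u-u)^2/3}}{\sqrt{1+v}}+O(T^{-1/2}).$$
The inequality uses $|\hat v-v|\le|\hat u-u|$ and $\sup_{t\ge0}te^{-Tt^2/3}=O(T^{-1/2})$. In the real environment, $\mathbb EF=(1+v)^{-1/2}+O(T^{-1/2})$. By (6), the two means of $F$ differ by at least a positive constant for large $N$.

**Part 3.** Choose $\delta>0$ with $2\bar\beta_x(1+\delta)<1$, and put $m=N^{1+\delta}$. Divide input coordinate $i$ into $\lceil m^{\bar\beta_x/\beta_i}\rceil$ equal intervals, giving at least $m$ boxes. Let $\phi_j$ be a rescaled copy, supported in box $j$, of a fixed nonzero smooth bump with values in $[0,1]$. For signs $\sigma_j$, put
$$f_\sigma(y|x)=1+a\sum_j\sigma_j\phi_j(x)\sin(2\pi y_1),\qquad a=cm^{-\bar\beta_x}.$$
For small $c$, all these densities belong to $\mathcal P(\beta,\kappa)$ and $a\le1/2$. Also $Na^2\to\infty$.

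Let $j(t)$ be the box of the $t$-th online input, and define
$$Z=\frac1T\sum_t\sigma_{j(t)}\sin(2\pi y_{t,1}).$$
In the real environment, $Z$ has mean $c_1a$ for a constant $c_1>0$, and variance at most $1/T=o(a^2)$. So $Z\ge c_1a/2$ with probability tending to $1$, uniformly in $\sigma$.

Now draw $\sigma$ uniformly and run any generator. Given the dataset and the transcript, the signs are independent, because the likelihood factors over boxes. If box $j$ contains $N_j$ offline inputs, the posterior mean of $\sigma_j$ has absolute value at most $\tanh(N_j\operatorname{artanh}a)\le2aN_j$.

The online inputs are uniform and independent of the dataset. The conditional mean of $Z$ therefore has expected absolute value at most $2aN/m=o(a)$. If box $j$ contains $T_j$ online inputs, the conditional variance of $Z$ is at most $\sum_jT_j^2/T^2$. The expectation of this sum is at most $1/T+1/m=o(a^2)$.

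Hence $\Pr[Z\ge c_1a/2]\to0$ under the generator, on average over $\sigma$. The worst-case error tends to $1$. ∎

## B Pseudo-Code

**Algorithm 1: Unlearning Diffusion Sampling**

**Input:** offline dataset, diffusion model with its noising kernel, leverage bound $L$, slack $\eta$.

1. Noise each offline transition, and compute $G_i$ and $g_i$ for each episode.
2. Compute $S$ from the first $n_0$ episodes, and whiten the features of the others.
3. Run (2) over the main stage and the correction stage.
4. Form $(\Lambda,b)$ by (3), and discard the dataset.
5. For each query $x$ of the learner:
   - Draw $z_0$.
   - For $k=1,\dots,K$, compute $\Phi_k$. Abort unless $\Lambda\succ\Phi_k^\top\Phi_k$. Draw $w_k$ and update $(\Lambda,b)$ by (1).
   - Return $y=o(x,\omega)$.
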